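# The Optimal Tree-Edit Distance for Near-Critical Spatio-Temporal Self-Exciting Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small the tree-edit distance between an inferred and a true branching structure can be made near criticality. Zhang et al. (2024) adopted this distance to evaluate their "clustering-then-estimation" (CTE) method. We consider self-exciting processes on $\mathbb R^d$ with a single triggering function, a total immigration rate bounded above and below, and siblings ordered by arrival time. Fix any shape of the triggering function, let the horizon tend to infinity, and then let the branching ratio $\rho$ tend to one. The smallest expected distance per event converges to a universal constant $\tau\in(1,3/2)$. Forests that ignore all locations and waiting times approach this constant, so in the limit no clustering algorithm improves on them. This can happen even when almost every parent is recoverable. For the Gaussian-exponential triggering function with sufficiently rare immigration, the optimal distance per event drops from $\tau$ to zero at the sharp threshold $d\sim2\log\log\frac1{1-\rho}\big/\log\frac54$, whereas any $d\to\infty$ suffices to recover almost all parents.

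**Keywords:** spatio-temporal self-exciting point process • branching structure • tree-edit distance • lower bound

## 1. Introduction

Each event of a self-exciting point process is either an immigrant or the child of an earlier event (Hawkes and Oakes 1974). The resulting forest is called the *branching structure*. It is rarely observed, but knowing it makes likelihood estimation simple (Veen and Schoenberg 2008). The CTE method of Zhang et al. (2024) infers this forest by recursive clustering and then estimates the parameters as though the forest were correct.

Zhang et al. also propose to measure the quality of the inferred forest by its *tree-edit distance* (TD) from the true one. They report smaller distances for CTE than for expectation-maximization, and they suggest that clustering algorithms adapted to self-exciting processes may do better still. We ask how far any algorithm can reduce this distance.

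### 1.1. Existing Approaches and Challenges

The asymptotic results for CTE assume that the clustering is correct or nearly so, and the evidence on TD is numerical. A lower bound faces three difficulties. First, the fraction of ambiguous parents can be arbitrarily small, so counting them gives only a small bound. Second, an estimator may output any forest and can hedge between several plausible ones. Third, TD gives partial credit for matching an event to a different event in a similar position. An estimator may know almost every local shape in the true forest, and a sharp bound must show that it cannot use this knowledge.

### 1.2. Contribution

Our results concern long horizons, the model of Section 3, and forests ordered by arrival time.

1. For every fixed shape of the triggering function, the optimal TD per event tends to the same constant $\tau\in(1,3/2)$ as $\rho\uparrow1$. The lower bound holds even if the parameters, the immigrants, and the clusters are revealed. Repeating one fixed forest comes arbitrarily close to it (Theorem 2).

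2. At every branching ratio, every estimator needs edits on a positive expected fraction of events. Near criticality, the fraction left unedited is at most a constant times a positive power of $1-\rho$ (Theorem 1).

3. For the Gaussian-exponential triggering function with sufficiently rare immigration, we find the sharp dimension at which the optimal TD per event drops from $\tau$ to zero. One round of DBSCAN followed by nearest-neighbor attribution attains this threshold (Theorem 3 and Corollary 1).

## 2. Literature Review

We discuss limits of inference for self-exciting processes and then the combinatorial results closest to ours.

### 2.1. Learning Self-Exciting Processes

Stochastic declustering samples a branching structure from a fitted model (Zhuang et al. 2002). Nearest-neighbor attribution is a deterministic alternative (Baiesi and Paczuski 2004). Sornette and Utkin (2009) examine the limits of declustering on simulated catalogs. Recent information-theoretic bounds concern the distance to criticality (Herrera-Marín 2026) and the interaction network (Linkerhägner et al. 2026). We know of no earlier bound on the optimal TD for the branching structure.

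### 2.2. Common Substructures of Random Trees

The distance is due to Tai (1979), and Zhang and Shasha (1989) give the standard algorithm. Micheli and Rossin (2005) study the distance from a random ordered tree to a star and to a path. Angel et al. (2026) study the largest *connected* common subtree of two independent random trees. Our constant is defined by superadditivity, like that of Chvátal and Sankoff (1975). Its closest analog for words is the comparison of a random word with a periodic one (Bukh and Cox 2022).

Randomly swapping the children in a uniform binary tree leaves only a sublinear increasing subsequence of leaves. Bassino et al. (2022) proved sublinearity, Borga et al. (2024) proved power-law bounds, and Adhikari et al. (2025) found the exact exponent. Our Lemma 2 is a version of this phenomenon for a different random tree, with no attempt at the best exponent.

That phenomenon concerns matches of a vertex with itself. Our main new step controls matches between *different* vertices, for an arbitrary competing forest that depends on the data. It uses two standard ideas: comparing independent posterior samples (see Zdeborová and Krzakala 2016) and the counting argument of list decoding (see Elias 1991).

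## 3. Model Description and Problem Statement

Section 3.1 specifies the process, and Section 3.2 defines the risk.

### 3.1. Spatio-Temporal Self-Exciting Process

Consider a process on $\mathbb R^d\times[0,T]$, started empty, with conditional intensity
$$\lambda(s,t)=\mu(s,t)+\rho\sum_{t_i<t}f(s-s_i,t-t_i).$$

**Assumption 1.** *The function $f$ is a probability density on $\mathbb R^d\times(0,\infty)$, and $0<\rho<1$. The immigration rate $\nu(t)=\int\mu(s,t)\,\mathrm ds$ lies between two positive constants.*

We write $\delta=1-\rho$. Immigrants form a Poisson process with intensity $\mu$. Each event has a Poisson$(\rho)$ number of children, displaced independently according to $f$. A *cluster* is an immigrant together with its descendants.

Let $F$ be the branching structure of the $n$ events up to time $T$. TD requires an order among siblings and among roots, and we use the order of arrival. The *preorder* of a forest visits its trees in order, listing each vertex and then the subtrees of its children in order.

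### 3.2. Problem Definition

**Definition 1** (Tree-Edit Distance). A *mapping* between ordered forests $G$ and $F$ is a bijection between subsets of their vertices that preserves ancestry and preorder in both directions. Its cost is the number of unmatched vertices plus the number of matched pairs with different labels. The minimum cost is $\mathrm{TD}(G,F)$.

This is the least number of insertions, deletions, and relabelings that turn $G$ into $F$ (Tai 1979). Vertices are labeled by the events they represent.

Let $a(G,F)$ be the largest size of a mapping. Let $K(G,F)$ be the largest size of a mapping that matches events only with themselves, that is, the largest number of events that can be left unedited. If both forests are on the same $n$ events, then
$$n-K\le 2n-a-K\le \mathrm{TD}\le\min\{2n-a,\;2(n-K)\}.\tag{1}$$

An *estimator* $\hat F$ is any ordered forest on the observed events, computed from their locations and times. It may be randomized and may depend on $(\mu,\rho,f)$. Its *risk* is $\mathbb E\,\mathrm{TD}(\hat F,F)/\mathbb En$. We denote by $\underline R$ and $\overline R$ the lower and upper limits, as $T\to\infty$, of the infimum of the risk over all estimators. Throughout, $C$ and $c$ are positive absolute constants whose values may change.

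## 4. Methodology

Section 4.1 introduces a measure of local ambiguity and a benchmark estimator. Section 4.2 states the main results. All proofs are in the supplements, which follow the conclusion.

### 4.1. Branching Structure Inference

**4.1.1. Local Ambiguity.** Color the immigrants black, and color all other events black or white by independent fair coins. The *cell* of a black event consists of that event and the white descendants reached from it through white events only. The *exits* of a cell are the black children of its members. Its *wiring* specifies the parents of its white members and of its exits.

Given the positions and colors of the members and exits, each wiring has probability proportional to
$$\prod f(\text{child}-\text{parent}).\tag{2}$$

**Definition 2.** A *switch* is a cell with at most three members and exactly two exits. It is *reversed* if an independent second draw from (2) puts its exits in the opposite preorder. Let $\kappa_\rho$ be the probability that the cell of an immigrant, with no horizon imposed, is a reversed switch. Let $\kappa=\kappa(f)$ be this probability at $\rho=1$.

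**Proposition 1.** *For every density $f$, we have $\kappa>0$ and $\kappa_\rho\ge\rho^4\kappa$.*

**4.1.2. A Benchmark Estimator.** Let $\Phi_k$ be the forest on the first $k$ vertices, in preorder, of a sequence of independent Poisson$(1)$ Galton–Watson trees.

**Proposition 2.** *The limit*
$$\gamma=\lim_{k\to\infty}\frac1k\max_{|H|=k}\mathbb E\,a(H,\Phi_k)$$
*exists, and $e^{-1}+e^{-2}\le\gamma<1$. Hence $\tau:=2-\gamma$ lies in $(1,3/2)$.*

**Algorithm 1** (Tiling with a Fixed Forest $H$)

1. Place $\lfloor n/|H|\rfloor$ copies of $H$ side by side, and add isolated vertices to reach $n$ vertices.
2. Assign the $i$-th event in time to the $i$-th vertex in preorder.

The output is a valid branching structure, because parents precede their children. Its shape depends on the data only through $n$.

### 4.2. Asymptotic Statistical Results

**Theorem 1.** *Under Assumption 1, every estimator satisfies*
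$$\limsup_{T\to\infty}\frac{\mathbb E K(\hat F,F)}{\mathbb En}\le1-\frac{\rho^4\kappa}4 .$$
*In particular, $\underline R\ge\rho^4\kappa/4$. If $\rho\ge1/2$, the upper limit is also at most $C\delta^{c\kappa}$.*

The decay cannot be faster than polynomial. Declaring every event an immigrant leaves the true immigrants, a fraction $\delta$, unedited.

**Theorem 2.** *Suppose that Assumption 1 holds.*

1. *For every $\varepsilon>0$, there are a forest $H$ and a number $\delta_0>0$ with the following property. In every model with $\delta\le\delta_0$, the risk of Algorithm 1 has upper limit at most $\tau+\varepsilon$ as $T\to\infty$.*

2. *Along any sequence of models with $\kappa\log(1/\delta)\to\infty$,*
$$\underline R\to\tau\quad\text{and}\quad\overline R\to\tau .$$
*In particular, this holds for every fixed $f$ as $\rho\uparrow1$, however $\mu$ depends on $\rho$.*

The lower bounds in both theorems remain valid if the estimator is told the true clusters and immigrants. They therefore apply even when the immigration is correctly specified, as Theorem 1 of Zhang et al. (2024) assumes.

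The proof runs as follows. A reversed switch changes few parents but exchanges two entire subtrees. Near criticality such exchanges occur at many scales, and they leave few events in their original order. An estimator can still reproduce short pieces of the true forest. However, each short piece of its output fits unusually well at only a bounded number of nearby places, and the exchanges prevent it from visiting those places in the right order. What remains is the agreement obtainable by chance.

## 5. Example: The Gaussian-Exponential Triggering Function

We now show that a condition linking $\kappa$ and $\delta$ is needed in Theorem 2, and that ours gives the exact threshold in a standard family. Take the isotropic $d$-dimensional version of model (6) of Zhang et al. (2024):
$$f(s,t)=\beta e^{-\beta t}(2\pi\sigma^2)^{-d/2}e^{-|s|^2/(2\sigma^2)}.\tag{3}$$

**Algorithm 2** (Clustering Then Nearest Neighbor)

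1. Apply DBSCAN with $MinPts=1$ and radius $r_0$. That is, find the components of the graph that joins events within space-time distance $r_0$.
2. In each component, make the first event a root. Attach every other event to the spatially nearest earlier event of the component.
3. Order roots and siblings by time.

**Theorem 3.** *Suppose that Assumption 1 and (3) hold.*

1. *The number $\kappa$ depends only on $d$, and $\kappa\ge(4/5)^{d/2+o(d)}$ as $d\to\infty$.*

2. *There is an absolute constant $d_0$ such that, for $d\ge d_0$ and any $(\rho,\beta,\sigma)$, there exist $r_0,\nu_0>0$ with the following property. If $\sup_t\nu(t)\le\nu_0$, then for all large $T$, Algorithm 2 assigns wrong parents to at most $C(4/5)^{d/2}\,\mathbb En$ events in expectation, and its risk is at most*
$$C(4/5)^{d/2}\log(2/\delta).$$

**Corollary 1.** *Consider a sequence of models satisfying Assumption 1 and (3), with $\delta\to0$. Fix $\eta\in(0,1)$ and put*
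$$d_*=\frac{2\log\log(1/\delta)}{\log(5/4)}.$$
*If $d\le(1-\eta)d_*$, then $\underline R,\overline R\to\tau$. If $d\ge(1+\eta)d_*$ and $\sup_t\nu(t)\le\nu_0$, then $\overline R\to0$.*

Suppose that $d\to\infty$ below the threshold and that $\sup_t\nu(t)\le\nu_0$. Algorithm 2 then finds all but a vanishing fraction of the parents. Nevertheless, every estimator needs more than one edit per event on average, and none improves asymptotically on tiling.

## 6. Conclusion

For every fixed triggering shape in our model, the optimal TD per event near criticality is a universal constant, and it can be approached without looking at locations or waiting times. A comparison of clustering algorithms by TD can therefore miss very large differences in how well they recover parents.

The results have three limitations. First, we have only bounds on the numerical value of $\tau$. Second, Theorem 3 shows that convergence to $\tau$ can be very slow. Our results thus do not contradict Table 2 of Zhang et al. (2024), which uses a bounded region, a short horizon, and branching ratios of about $0.3$ to $0.5$. Third, the order of siblings matters. In the setting of Theorem 3(2), the proof shows that the ancestry relations agree after deleting a fraction $C(4/5)^{d/2}$ of events, whatever the value of $\rho$. This suggests reporting parent accuracy or an unordered distance alongside TD.

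## Supplements

### S.1. Preliminaries

**Complete clusters.** A cluster $\mathcal T$ is a Poisson$(\rho)$ Galton–Watson tree. We use the standard estimates
$$\mathbb E|\mathcal T|=\delta^{-1},\qquad \mathbb E|\mathcal T|^2=\delta^{-3},\qquad \mathbb P(|\mathcal T|>x)\le Cx^{-1/2}.\tag{4}$$
Let $F^+$ consist of the complete clusters of the immigrants in $[0,T]$. Their number is Poisson with mean $\Lambda=\int_0^T\nu$.

The expected number of events of a cluster that occur more than $u$ after its immigrant tends to zero as $u\to\infty$. Assumption 1 therefore gives $\mathbb E(|F^+|-n)=o(T)$. It follows that $\mathbb En\sim\mathbb E|F^+|=\Lambda/\delta$ and that $n/\mathbb En\to1$ in probability.

**Subforests.** A set of vertices induces a forest, with inherited ancestry and preorder. Deleting a vertex from either forest decreases $a$ by zero or one. An *interval* is a set of consecutive vertices in preorder.

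Because mappings preserve preorder, $a$ has the following *cutting property*. If one forest is cut into consecutive intervals, the other can be cut into equally many consecutive intervals, possibly empty, so that $a$ is at most the sum of its values on corresponding pairs.

**Words.** The *word* of a forest lists its offspring counts in preorder. For an infinite sequence of independent Poisson$(\rho)$ trees, the letters are independent Poisson$(\rho)$ variables (see Le Gall 2005). We regard the word of $F^+$ as an initial part of such a sequence.

Any finite word $\xi$ defines a forest $F[\xi]$ on its positions. Position $p$ is an ancestor of $q>p$ exactly when
$$\sum_{l=p}^t(\xi_l-1)\ge0\qquad\text{for all }p\le t<q.$$
An interval with word $\xi$ induces $F[\xi]$. Call $p$ *closed* if this sum reaches $-1$ at some position $t$ of the word, and *$r$-closed* if it does so with $t<p+r$. Let $F^\circ[\xi]$ be the forest induced by the closed positions. For a concatenation $\xi\xi'$, the forest $F^\circ[\xi\xi']$ contains $F^\circ[\xi]$ and $F^\circ[\xi']$ side by side.

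**Bounded differences** (McDiarmid 1989). Suppose that a function $Z$ of independent variables changes by at most $c_i$ when the $i$-th variable changes, and put $V=\sum c_i^2$. Then $\mathbb Ee^{u(Z-\mathbb EZ)}\le e^{u^2V/8}$ for all real $u$. Consequently, $\mathbb P(Z-\mathbb EZ>t)\le e^{-2t^2/V}$ for $t>0$. Also, the expected maximum of $M$ such centered functions is at most $\sqrt{V\log M/2}$.

### S.2. Proofs of the Propositions

**Proof of Proposition 1.** Relative to its black member, a cell with $j$ members, $k$ exits, and a given wiring has density
$$e^{-\rho j}(\rho/2)^{j-1+k}\prod f(\text{child}-\text{parent}).$$
This proves (2). A switch has $j-1+k\le4$, so $\kappa_\rho\ge\rho^4\kappa$.

Consider a black event at the origin with two white children $x,y$. Let there be one exit $z$ attached to $x$ and one exit $w$ attached to $y$. Exchanging the parents of $z$ and $w$ reverses their preorder.

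Choose $A\subset\{f>0\}$ of finite positive measure. Both wirings have positive density when $x,y,z-x,z-y,w-x,w-y$ all lie in $A$. These configurations have measure $\int|A\cap(A+u)|^3\,\mathrm du$. The integrand is continuous and is positive at zero, so $\kappa>0$. ∎

**Proof of Proposition 2.** For independent Poisson$(1)$ letters, set
$$A(j,i)=\max_{|H|=j}\mathbb E\,a(H,F^\circ[\xi_1\cdots\xi_i]).$$
Placing forests side by side shows that $A$ is superadditive in $(j,i)$. Critical trees are finite almost surely, so the expected number of positions that are not closed is $o(i)$. Hence $\gamma$ exists and equals $\lim A(k,k)/k$.

By superadditivity,
$$\psi\Big(\frac j{i+j}\Big)=\lim_{k\to\infty}\frac{A(kj,ki)}{k(i+j)}\ge\frac{A(j,i)}{i+j}$$
defines a nonnegative concave function on the rationals in $[0,1]$, with $\psi(1/2)=\gamma/2$. A supporting line at $1/2$ gives $\gamma_1,\gamma_2\ge0$ such that
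$$A(j,i)\le\gamma_1j+\gamma_2i,\qquad\gamma_1+\gamma_2=\gamma.\tag{5}$$
We use (5) in Section S.4.

For the lower bound on $\gamma$, keep the positions $p$ with $\xi_p=0$ or $(\xi_p,\xi_{p+1})=(1,0)$. Almost surely, there are $(e^{-1}+e^{-2}+o(1))k$ of them. They induce $(e^{-1}+o(1))k$ paths, each with one or two vertices. For large $k$, this forest embeds in $\lfloor k/2\rfloor$ two-vertex paths. Thus $\gamma\ge e^{-1}+e^{-2}>1/2$.

For the upper bound, fix $H$ with $k$ vertices and put $j=\lfloor\varepsilon k\rfloor$. Suppose that $a(H,\Phi_k)\ge k-j$. Then the parenthesis encoding of $\Phi_k$ arises from that of $H$ by $2j$ deletions and $2j$ insertions, which allows at most $\binom{2k}{2j}^24^j$ forests.

Each forest has probability at most $(1-e^{-1})^{k-1}$, because it determines which of $\xi_1,\dots,\xi_{k-1}$ vanish. For small fixed $\varepsilon$, the total probability tends to zero uniformly in $H$. Hence $\gamma\le1-\varepsilon$. ∎

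### S.3. Proof of Theorem 1

Fix $x_0\ge1$. Call a switch of $F^+$ *hidden* if the subtrees of both exits have at least $x_0$ events. Let $\mathcal G$ be the $\sigma$-field generated by:

- the positions and colors of all events of $F^+$;
- the members and exits of every cell;
- the wirings of all cells other than hidden switches;
- the randomization used by the estimator.

The members and exits determine the subtree of each black event as a set. They therefore determine the clusters and which switches are hidden. The estimator $\hat F$ is $\mathcal G$-measurable.

In relative coordinates, the cells of a cluster are the independent, identically distributed nodes of a Galton–Watson tree. Given $\mathcal G$, the hidden wirings are therefore independent with laws (2). A *copy* of a union $W$ of clusters is obtained by redrawing these wirings. Given $\mathcal G$, the forest $W$ and its copies are independent and identically distributed.

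**Lemma 1.** *If $W$ has $D$ hidden switches, then $D\le|W|/x_0$. One can mark at most $5D$ events so that every interval of $W$ without marked events is an interval of every copy, with the same order and the same word.*

**Proof.** The black events whose subtrees have at least $x_0$ events induce a forest. Its leaves have disjoint subtrees, so there are at most $|W|/x_0$ of them. Each hidden switch gives a vertex with two children in this forest. This proves the bound on $D$.

Mark the members of each hidden switch. Also mark the last event, in the preorder of $W$, of the subtree of each of its exits. An unmarked event $u$ has the same children in every copy. It suffices to show that it also has the same successor, if it has one in $W$. This is clear if $u$ has children.

Otherwise, let $y$ be the lowest ancestor of $u$ whose subtree does not end at $u$, adding a common root above the immigrants if necessary. The successor of $u$ is the next child of $y$. Suppose that the path from $u$ up to $y$ contains a member of a hidden switch, and take the lowest one. Its child on the path is an exit whose subtree ends at $u$. Then $u$ is marked, a contradiction. So every vertex on the path keeps its children, and $u$ keeps its successor. ∎

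Let $L(W,W')$ denote the length of a longest common subsequence of the two preorders, viewed as sequences of events. For copies, it is at most the sum of its values on the individual clusters.

**Lemma 2.** *Let $\mathcal T'$ be a copy of a cluster $\mathcal T$. If $x_0=1$, then $\delta\,\mathbb EL(\mathcal T,\mathcal T')\le1-\kappa_\rho/2$. If $x_0=\delta^{-1/2}$ and $\rho\ge1/2$, then $\delta\,\mathbb EL(\mathcal T,\mathcal T')\le C\delta^{c\kappa}$.*

**Proof.** Draw a second wiring for every switch, and use it in $\mathcal T'$ only if the switch is hidden. Let the root cell have $w$ members and $k$ exits. Then $w$ is the size of a Poisson$(\rho/2)$ tree, and $k$ is conditionally Poisson$(\rho w/2)$. Thus
$$\bar w:=\mathbb Ew=\frac2{2-\rho}\in[1,2],\qquad\mathbb Ek=1-\delta\bar w,\qquad\mathbb E(w+k)^2\le C.$$

Define recursively
$$X=w+\sum_{i=1}^kX_i-\mathbf 1_{\{\text{root cell is a reversed switch}\}}\min(Y_1,Y_2),\qquad Y=X\mathbf 1_{\{|\mathcal T|\ge x_0\}},\tag{6}$$
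where $(X_i,Y_i)$ belongs to the subtree of the $i$-th exit. Given the root cell and its two wirings, these pairs are independent and distributed as $(X,Y)$.

A common subsequence cannot use both exit subtrees of a reversed hidden switch. By induction, $L(\mathcal T,\mathcal T')\le X$ and $1\le X\le|\mathcal T|$.

Put
$$b(x)=\bar w-\kappa_\rho\int_0^x\mathbb P(Y>y)^2\,\mathrm dy.$$
Taking expectations in (6) gives
$$\delta\bar w\,\mathbb EX=b(\infty).\tag{7}$$
In particular, $b$ is nonincreasing with values in $[0,2]$. If $x_0=1$, then $Y\ge1$ and $b(\infty)\le\bar w-\kappa_\rho$. This proves the first claim.

For the second claim, let $h(x)=\mathbb E\min(X,x)$. For numbers $z_i\in[0,x]$,
$$\min\Big(\sum_i z_i,\,x\Big)\ge\sum_i z_i-\frac1x\sum_{i<j}z_iz_j.$$
Indeed, the difference of the two sides is concave in each variable and is nonnegative when all $z_i\in\{0,x\}$.

For $x\ge1$, apply this inequality to $w$ ones and the numbers $\min(X_i,x)$. The last term of (6) lowers $\min(X,x)$ by at most $\min(Y_1,Y_2,x)$. Since $h(x)\ge1$, we obtain
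$$h(x)\ge\bar w+(1-\delta\bar w)h(x)-\frac{Ch(x)^2}x-(\bar w-b(x)).$$
Using $2\delta h\le h^2/x+\delta^2x$, we find an absolute constant $C_1\ge1$ such that
$$b(x)\le C_1h(x)^2/x+\delta^2x\qquad(x\ge1).\tag{8}$$

Set $\theta=\kappa_\rho/(32C_1)$ and $I=\int_{x_0}^{1/\delta}b(x)x^{\theta-1}\,\mathrm dx$. Hardy's inequality (Hardy et al. 1952, Theorem 330) states that, for $g\ge0$ and $\theta<1$,
$$\int_0^\infty\Big(\int_0^xg\Big)^2x^{\theta-2}\,\mathrm dx\le\frac4{(1-\theta)^2}\int_0^\infty g(x)^2x^\theta\,\mathrm dx.$$
Apply it to $g(x)=\mathbb P(X>x)\mathbf 1_{\{x\le1/\delta\}}$. Together with (8), this gives
$$I\le1+16C_1\int_0^{1/\delta}\mathbb P(X>x)^2x^\theta\,\mathrm dx.$$

By (4), the integral over $[0,x_0]$ is at most $Cx_0^\theta/\theta$. For almost every $x\ge x_0$,
$$\mathbb P(X>x)^2=\mathbb P(Y>x)^2=-b'(x)/\kappa_\rho.$$
Integration by parts then bounds the rest of the integral by $(2x_0^\theta+\theta I)/\kappa_\rho$. Our choice of $\theta$ yields $I\le Cx_0^\theta/\theta+I/2$.

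On the other hand, $\theta I\ge b(\infty)(\delta^{-\theta}-x_0^\theta)$. It follows that $b(\infty)\le C(\delta x_0)^\theta=C\delta^{\theta/2}$. Equation (7) and $\kappa_\rho\ge\kappa/16$ complete the proof. ∎

We use the next observation twice. If $U$ and $U'$ are independent, identically distributed subsets of a fixed finite set $\Omega$, then the Cauchy–Schwarz inequality gives
$$(\mathbb E|U|)^2\le|\Omega|\sum_{v\in\Omega}\mathbb P(v\in U)^2=|\Omega|\,\mathbb E|U\cap U'|.\tag{9}$$

**Proof of Theorem 1.** Let $U$ be a longest common subsequence of the preorders of $\hat F$ and $F^+$, chosen by a fixed rule. Define $U'$ in the same way from a copy $F'$ of $F^+$. Then $K(\hat F,F)\le|U|$ and $|U\cap U'|\le L(F^+,F')$.

Apply (9) conditionally on $\mathcal G$, and then apply Cauchy–Schwarz once more. This gives
$$\mathbb EK(\hat F,F)\le\sqrt{\mathbb E|F^+|\;\mathbb EL(F^+,F')}\le\frac\Lambda\delta\sqrt{\delta\,\mathbb EL(\mathcal T,\mathcal T')}.$$
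Both bounds on $K$ follow from Lemma 2 and Proposition 1. The bound on $\underline R$ follows from (1). ∎

### S.4. Proof of Theorem 2

**Proof of part 1.** Choose $k$ with $A(k,k)\ge(\gamma-\varepsilon/2)k$, and let $H$ attain $A(k,k)$. A Poisson$(\rho)$ letter and a Poisson$(1)$ letter can be coupled to differ with probability at most $\delta$. If $\delta\le\varepsilon/(2k)$, a word $\xi$ of $k$ Poisson$(\rho)$ letters therefore satisfies $\mathbb E\,a(H,F^\circ[\xi])\ge(\gamma-\varepsilon)k$.

Match the $i$-th tile to the closed positions in the $i$-th block of $k$ letters of $F^+$. These mappings combine into a single mapping. Restricting it to $F$ loses at most $|F^+|-n$ pairs. The law of large numbers and Fatou's lemma give
$$\liminf_{T\to\infty}\mathbb E\,a(\hat F,F)/\mathbb En\ge\gamma-\varepsilon.$$
Now apply (1). ∎

For part 2, note that $\kappa\le1$, so $\delta\to0$. Fix $\varepsilon\in(0,1)$ and put
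$$\ell=\lceil\delta^{-1/4}\rceil,\qquad x_0=\delta^{-1/2},\qquad B=\lceil\delta^{-4}\rceil.$$
In the rest of this section, $o(1)$ refers to the sequence of models and does not depend on $T$.

Call a word $\xi$ of length $i$ a *hit* for a forest $H$ with $|H|\le\ell$ if
$$a(H,F[\xi])>\gamma_1|H|+\gamma_2i+\varepsilon(\ell+i).$$
An interval is a hit if its word is. Every hit has length greater than $\varepsilon\ell$.

**Lemma 3.** *There is an integer $Q=Q(\varepsilon)$ such that a word of $\lfloor\delta^{-6}\rfloor$ independent Poisson$(\rho)$ letters has the following property with probability $1-o(1)$. For every $H$ with $|H|\le\ell$, some set of at most $Q$ positions meets every interval that is a hit for $H$.*

**Proof.** Choose $r=r(\varepsilon)$ so that a Poisson$(1)$ tree has more than $r$ vertices with probability at most $\varepsilon/4$. Fix $H$ and a length $i$. For a word $\xi$ of length $i$, let $F^r[\xi]$ be the forest induced by the $r$-closed positions, and put
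$$Z=a(H,F^r[\xi])+i-|F^r[\xi]|.$$
Then $Z\ge a(H,F[\xi])$.

Suppose that letter $q$ changes. A position outside $(q-r,q]$ is $r$-closed afterward exactly when it was before, and in that case it keeps its descendants. Hence $Z$ changes by at most $2r$.

By (5) and the coupling used in part 1, for small $\delta$,
$$\mathbb EZ\le\gamma_1|H|+\gamma_2i+\frac{\varepsilon i}4+r+2r\delta i\le\gamma_1|H|+\gamma_2i+\frac\varepsilon2(\ell+i).$$
By bounded differences, the probability of a hit is at most
$$\exp\Big(-\frac{\varepsilon^2(\ell+i)^2}{8r^2i}\Big)\le\exp\Big(-\frac{\varepsilon^2\ell}{2r^2}\Big).$$

Take $Q=\lceil4r^2/\varepsilon^2\rceil$. There are at most $4^{\ell+1}$ forests $H$ and at most $\delta^{-12}$ intervals, and disjoint intervals have independent words. The probability that some $H$ has $Q$ disjoint hits is thus at most
$$4^{\ell+1}\delta^{-12Q}e^{-2\ell}=o(1).$$

Finally, a finite family of intervals without $Q$ disjoint members is met by fewer than $Q$ points. To find them, repeatedly take the smallest right endpoint and discard the intervals that contain it. ∎

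**Lemma 4.** *Let $W$ consist of $B$ clusters. There is a $\mathcal G$-measurable $\Delta\ge0$ with $\mathbb E\Delta=o(1)\,\mathbb E|W|$ such that, simultaneously for all ordered forests $G$,*
$$\mathbb E[a(G,W)\mid\mathcal G]\le(\gamma_1+2\varepsilon)|G|+(\gamma_2+\varepsilon)|W|+\Delta.$$

**Proof.** Let $W^0$ and $W'$ be two further copies, and let $D$ be the number of hidden switches. Let $\mathcal E$ be the event that $|W|\le\delta^{-6}$ and that the word of $W^0$ has the property in Lemma 3. Since $\mathbb E|W|\le2\delta^{-5}$, we have $\mathbb P(\mathcal E)=1-o(1)$.

Condition on $\mathcal G$ and $W^0$, and write $\mathbb E_0$ for the conditional expectation. Suppose first that $\mathcal E$ holds.

*Step 1: Reduction to lists.* Cut $G$ into consecutive intervals $G_j$ of $\ell$ vertices, the last possibly shorter. For each $j$, choose a list $\mathcal L_j$ of at most $Q$ events that meets every hit for $G_j$ in $W^0$. The set
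$$\Omega=\{(j,v):v\in\mathcal L_j\}$$
is fixed by the conditioning, and $|\Omega|\le Q(|G|+\ell)/\ell$.

Cut $W$ into corresponding intervals $I_j$ using the cutting property. If $I_j$ is a hit for $G_j$ and has no marked event, Lemma 1 shows that it is also a hit in $W^0$. It then contains an event of $\mathcal L_j$. Select the first such event $v$, and put $(j,v)$ in a set $U$.

Each hit contributes at most $\ell$ to the sum in the cutting property, and at most $5D$ intervals contain a mark. Therefore
$$a(G,W)\le\gamma_1|G|+\gamma_2|W|+\varepsilon(|G|+\ell+|W|)+\ell(|U|+5D).\tag{10}$$

*Step 2: Comparison of two copies.* Construct $U'$ from $W'$ by the same rule. Let $v_1,\dots,v_u$ be the events appearing in $U\cap U'$, in increasing order of $j$. They are distinct and occur in this order in both $W$ and $W'$.

For odd $i\le u-2$, consider the interval of $W$ that starts at $v_i$ and ends just before $v_{i+2}$. It contains the entire hit in which $v_{i+1}$ was selected, so its length exceeds $\varepsilon\ell$. There are at least $u/2-1$ such intervals, and they are disjoint.

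By Lemma 1, all but $5D$ of them are also intervals of $W'$, with the same internal order. They occur in $W'$ in the same order as in $W$, because their first events do. Hence $L(W,W')\ge\varepsilon\ell(u/2-1-5D)$, that is,
$$\ell\,|U\cap U'|\le\frac2\varepsilon L(W,W')+\ell(10D+2).\tag{11}$$
By (9),
$$\ell\,\mathbb E_0|U|\le\sqrt{Q(|G|+\ell)\,\ell\,\mathbb E_0|U\cap U'|}\le\varepsilon(|G|+\ell)+\frac Q\varepsilon\,\ell\,\mathbb E_0|U\cap U'|.\tag{12}$$

*Step 3: Averaging.* On $\mathcal E$, combine (10)–(12). Off $\mathcal E$, use $a(G,W)\le|W|$. Averaging over $W^0$ proves the stated inequality with
$$\Delta=|W|\,\mathbb P(\mathcal E^c\mid\mathcal G)+C_\varepsilon\big(\mathbb E[L(W,W')\mid\mathcal G]+\ell(D+1)\big),$$
where $C_\varepsilon$ depends only on $\varepsilon$. This variable does not depend on $G$.

By (4), $\mathbb E|W|^2\le2(\mathbb E|W|)^2$. Cauchy–Schwarz and Lemmas 1 and 2 now give
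$$\frac{\mathbb E\Delta}{\mathbb E|W|}\le\sqrt{2\mathbb P(\mathcal E^c)}+C_\varepsilon\big(C\delta^{c\kappa}+\ell\delta^{1/2}+\ell\delta^5\big)=o(1).\qquad∎$$

**Proof of part 2.** Divide the clusters of $F^+$ into consecutive groups $W_1,\dots,W_m$ of $B$ clusters and a remainder of fewer than $B$. The remainder has expected size at most $B/\delta$. By the cutting property, $a(\hat F,F)$ is at most the size of the remainder plus
$$\max\sum_{i=1}^ma(G_i,W_i),\tag{13}$$
where the maximum is over all cuts of $\hat F$ into consecutive intervals $G_1,\dots,G_m$. We take (13) to be zero if $m=0$.

For $m\ge1$, the logarithm of the number of cuts is at most
$$\log\binom{n+m}m\le m+m\log\Big(1+\frac nm\Big)\le2\sqrt{m|F^+|}.$$

Condition on $\mathcal G$. The clusters are then independent, and changing one of them changes each sum in (13) by at most its size. Let $V$ be the sum of the squared cluster sizes. By Lemma 4 and bounded differences, the conditional expectation of (13) is at most
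$$(\gamma+3\varepsilon)|F^+|+\sum_{i=1}^m\Delta_i+V^{1/2}(m|F^+|)^{1/4}.$$

By Hölder's inequality and (4), the last term has expectation at most
$$(\Lambda\delta^{-3})^{1/2}(\Lambda/B)^{1/4}(\Lambda/\delta)^{1/4}\le\delta^{1/4}\Lambda/\delta.$$
Thus
$$\limsup_{T\to\infty}\,\sup_{\hat F}\frac{\mathbb E\,a(\hat F,F)}{\mathbb En}\le\gamma+3\varepsilon+o(1).$$

Inequality (1) and Theorem 1 yield $\underline R\ge2-\gamma-3\varepsilon-o(1)$. Since $\varepsilon$ is arbitrary, part 1 completes the proof. ∎

Both lower bounds use only that $\hat F$ is $\mathcal G$-measurable. They therefore hold when the clusters and immigrants are revealed.

### S.5. Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3, part 1.** Rescaling space and time does not change $\kappa$, so take $\beta=\sigma=1$. Consider a cell with black member $v$, white member $x$, an exit $y$ attached to $v$, and an exit $z$ attached to $x$. Require $t_x<t_y<t_z$. This pattern has a positive probability that does not depend on $d$, and it is independent of the spatial displacements.

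In this wiring $z$ precedes $y$. Attaching both exits to $x$ reverses them. Under (2), the exits choose their parents independently. An exit that is spatially at least as close to $x$ as to $v$ chooses $x$ with probability at least $1/2$.

Given the other locations, $z$ meets this spatial condition with probability at least $1/2$. Hence
$$\kappa\ge c\,\mathbb P(|Z+Z'|\le|Z|),$$
where $Z$ and $Z'$ are independent standard Gaussian vectors in $\mathbb R^d$.

The variable $|Z+Z'|^2-|Z|^2$ is a sum of $d$ independent terms. Each has Laplace transform $(1+2u-4u^2)^{-1/2}$, whose minimum is $(4/5)^{1/2}$, attained at $u=1/4$. By Cramér's theorem, the probability is $(4/5)^{d/2+o(d)}$. ∎

**Proof of Theorem 3, part 2.** We may take $d_0=600$. Steps 1–4 analyze the nearest-neighbor rule on one complete cluster $\mathcal T$. Write $p(v)$ for the parent of $v$ and $S_v$ for its subtree, including $v$.

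*Step 1: Confusions.* A pair $(v,w)$, where $v$ is not the root, is a *confusion* if
$$w\notin S_v\cup\{p(v)\}\quad\text{and}\quad|s_v-s_w|\le|s_v-s_{p(v)}|.$$
Every wrong attribution is a confusion. Given the tree, a pair at tree distance $j\ge2$ is a confusion with probability at most
$$\mathbb P\big(|Z+\sqrt{j-1}\,Z'|\le|Z|\big)\le\mathbb E\,e^{-(|Z+\sqrt{j-1}Z'|^2-|Z|^2)/4}=\Big(\frac4{j+3}\Big)^{d/2}=:\pi_j.$$
Put $\pi_1=0$. For $d\ge d_0$,
$$\pi_j\le(j+1)^{-d/10},\qquad\sum_{j\ge2}(j+1)^3\pi_j\le C\pi_2.\tag{14}$$

Call an edge *bad* if it lies on the tree path of a confusion. The expected number of ordered pairs at distance $j$ is $(j+1)\rho^j/\delta$. By (14), the expected number of bad edges is at most $C\pi_2/\delta$. This also bounds the expected number of wrong parents.

*Step 2: A mapping.* Suppose that the edge above $u$ is not bad. Then $u$ has its correct parent, and no other inferred edge joins $S_u$ to its complement. So the inferred subtree of $u$ has vertex set $S_u$.

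For each connected component $\Gamma$ of bad edges, say that $S_u$ *hangs from* $\Gamma$ if $p(u)\in\Gamma$ and the edge above $u$ is not bad. The subtrees hanging from $\Gamma$ are disjoint. For every $\Gamma$, delete its vertices and all its hanging subtrees except one of largest size.

Every vertex outside the components has its correct descendants. Ancestry therefore agrees on these vertices, even before any hanging subtree is deleted.

Now take two remaining vertices, neither an ancestor of the other. Their lowest common ancestor lies in no component, since otherwise they would lie in two subtrees hanging from the same component. Its children therefore keep their parent, their subtrees, and their order. So preorder also agrees on the remaining vertices.

It follows that the remaining events can all be matched with themselves. The number of deleted events is at most twice the number of bad edges plus
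$$\Sigma=\sum\min(|S_u|,|S_{u'}|),$$
where the sum is over pairs of distinct subtrees hanging from the same component.

*Step 3: The expectation of $\Sigma$.* We use the many-to-two formula, which follows by applying the Mecke equation (Last and Penrose 2017) to successive Poisson offspring sets. It expresses an expected sum over ordered incomparable pairs $(u,u')$ as a sum over Y-shaped skeletons ending at $u$ and $u'$. A skeleton with stem length $h_0\ge0$ and arm lengths $h_1,h_2\ge1$ has weight $\rho^{h_0+h_1+h_2}$. Each of its vertices is the root of an independent Poisson$(\rho)$ tree, and all edges carry independent Gaussian displacements.

Let $P$ be the path from $p(u)$ to $p(u')$. It has $k=h_1+h_2-2$ edges, and the skeletons with a given $k$ have total weight at most $(k+1)/\delta$.

If $S_u$ and $S_{u'}$ hang from the same component, no confusion path crosses the edges above them. Hence the following two events occur in the tree with these subtrees removed:

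- (i) the vertex $p(u)$ lies on a confusion path;
- (ii) every edge of $P$ lies on a confusion path.

These events are independent of $S_u$ and $S_{u'}$. Let $P_k$ be the supremum of their joint probability over skeletons with the given $k$. By (4) and Markov's inequality,
$$\mathbb E\min(|S_u|,|S_{u'}|)\le\int_0^\infty\min\{1,\,C/x,\,(\delta x)^{-2}\}\,\mathrm dx\le C\log(2/\delta).$$
Consequently,
$$\mathbb E\Sigma\le\frac{C\log(2/\delta)}\delta\sum_{k\ge0}(k+1)P_k.\tag{15}$$

*Step 4: Bounds on $P_k$.* The expected number of vertices at distance $i$ from a given skeleton vertex is at most $3(i+1)$. The skeleton branches at that vertex are independent, and its other branches form an independent Poisson collection. So the expected number of ordered pairs at distances $i$ and $i'$ whose path passes through the vertex is at most $9(i+1)(i'+1)$. By (i) and (14), $P_k\le C\pi_2$.

For a subpath $J$ of $P$ with $j\ge1$ edges, let $A_J$ be the event that some confusion path meets $P$ exactly in $J$. This event depends only on the displacements along $J$ and on the parts of the tree attached to its two endpoints once the edges of $P$ are removed. Such events are therefore independent for vertex-disjoint subpaths. Moreover, by (14),
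$$\mathbb P(A_J)\le18\sum_{i\ge j}(i+1)^3\pi_i\le(j+1)^{-d/12}.$$

If (ii) holds and $k\ge1$, there is a minimal cover of the edges of $P$ by subpaths $J_1,\dots,J_m$ whose events all occur. Order them from left to right. By minimality, those with odd indices are vertex-disjoint, and so are those with even indices. A given cover with lengths $j_1,\dots,j_m$ thus has probability at most $\prod(j_i+1)^{-d/24}$.

There are at most $\prod j_i$ minimal covers with these lengths, because each subpath starts within the preceding one. Also, $\prod(j_i+1)\ge k+1$. Therefore
$$P_k\le(k+1)^{-d/48}\sum_{m\ge1}\Big(\sum_{j\ge1}(j+1)^{1-d/48}\Big)^m\le(k+1)^{-d/48}.$$

For $k+1\ge(5/4)^{48}$, this is at most $(k+1)^{-3}\pi_2$. For smaller $k$, we use $P_k\le C\pi_2$. The sum in (15) is thus at most $C\pi_2$. So the expected number of deleted events in a cluster is at most $C\pi_2\log(2/\delta)/\delta$.

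*Step 5: The first clustering stage.* Call a cluster with immigrant time $t$ *isolated* if its diameter is at most $r_0$, if $t\le T-r_0$, and if no other cluster has an event during $[t-r_0,t+2r_0]$. DBSCAN recovers every isolated cluster exactly.

The mean rate of events is at most $\nu_0/\delta$. By the Mecke equation, the expected number of events in clusters that are not isolated, divided by $\mathbb En$, is at most
$$\delta\,\mathbb E\big[|\mathcal T|;\operatorname{diam}\mathcal T>r_0\big]+3r_0\nu_0/\delta+o(1)\qquad(T\to\infty).$$
Choose $r_0$ large and then $\nu_0$ small, so that the first two terms total at most $\pi_2$.

Delete these events as well, and count all of them as possibly having wrong parents. The isolated clusters appear in the same order in $F$ and $\hat F$, so the mappings of Step 2 combine. Both claims follow from (1) and $\pi_2=(4/5)^{d/2}$. ∎

**Proof of Corollary 1.** By Proposition 1 and Theorem 3(1), there is $c_\eta>0$ such that $\kappa\ge c_\eta(4/5)^{(1+\eta)d/2}$ for all $d$. If $d\le(1-\eta)d_*$, then
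$$\kappa\log(1/\delta)\ge c_\eta\big(\log(1/\delta)\big)^{\eta^2}\to\infty,$$
and Theorem 2 applies. If $d\ge(1+\eta)d_*$ and $\sup_t\nu(t)\le\nu_0$, then Theorem 3(2) gives $\overline R\le C(\log(1/\delta))^{-\eta}\to0$. ∎
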